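# THE OPTIMAL ERROR EXPONENT OF 3D RADIAL MRI FOR OBJECTS WITH SMOOTH, SEPARATED INTERFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Filling a $k$-space ball of radius $S$ at the Nyquist rate takes on the order of $S^2$ radial spokes. We prove that $S$ random spokes give the same error exponent for objects that are infinitely smooth away from separated $C^\beta$ interfaces, where $\beta\ge2$ and the jumps are bounded below.

(i) For each fixed object, with high probability, every fit within the object class to sufficiently accurate data has $L^1$ error $O(S^{-\beta+\epsilon})$. (ii) Under polynomially small measurement errors, no method achieves a larger exponent on the class, even with $S$ adaptive spokes of unlimited length and the entire ball. (iii) For piecewise-constant objects with $\beta>5/2$, continuous total variation minimization achieves $O(S^{-\beta+1/2+\epsilon})$ from sufficiently accurate data. The last bound extends to known smooth coils and to near-minimizers, including Gaussian mixtures.

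## 1 INTRODUCTION

### 1.1 Radial MR Image Reconstruction

Let the field of view $\Omega\subset\mathbb R^3$ be the centered ball of radius $1/4$, and extend objects $\rho:\Omega\to\mathbb C$ by zero. Draw $S$ independent uniform directions $\theta_j$ and sample each spoke at unit spacing:

$$(\mathcal A\rho)_{j,m}=\int_\Omega\rho(x)e^{-2\pi i m\theta_j\cdot x}\,dx,\qquad 1\le j\le S,\quad m\in\mathbb Z,\ |m|\le S. \tag{1}$$

We measure data in the norm $\|y\|^2=S^{-1}\sum_{j,m}|y_{j,m}|^2$, without density compensation. The spokes meet the angular Nyquist criterion only up to $|k|\approx\sqrt S$, and the acceleration factor grows linearly in $S$.

Anonymous (2027) reconstructs simulated $128^3$ volumes from 256 spokes, using Gaussian primitives and continuous total variation (TV). The analysis in that paper concerns the conditioning of one primitive. Its experiments raise a more basic question: can a number of spokes proportional to the side length determine a volume, and does continuous TV recover it?

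### 1.2 Recovery Guarantees and Related Work

Radial sampling motivated Candès et al. (2006), whose theorems concern individually drawn frequencies. In the continuum, nearly optimal Fourier sampling rates are known for planar cartoon images (Kutyniok & Lim, 2015) and Besov balls (Siegel, 2025). Neither work constrains the samples to lines. Ongie & Jacob (2016) recover images whose edges are zero sets of trigonometric polynomials.

For structured sampling, Boyer et al. (2019) treat discrete sparse signals, Deniţiu et al. (2013) treat X-rays of voxelized solids, and Dossal et al. (2016) treat point sources on radial Fourier lines. Alberti et al. (2023) prove planar recovery from a number of angles proportional to the wavelet sparsity, up to logarithms. A surface at resolution $1/S$ has about $S^2$ significant wavelet coefficients, so a count of that form would not improve on Nyquist sampling here. To our knowledge, the optimal exponent for 3D spokes has not been determined.

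### 1.3 Contributions and Paper Organization

**The optimal exponent.** For separated $C^\beta$ interfaces between smooth tissues, with $\beta\ge2$ and polynomially accurate data, the exponent is $\beta$ (Theorems 1 and 2). The Nyquist-sampled central ball alone permits at most $\beta/2$. Interfaces may have any topology, and their curvature may vanish.

**A guarantee for continuous TV.** For piecewise-constant objects with $\beta>5/2$, a convex objective achieves exponent $\beta-1/2$ (Theorem 3).

**Approximation on an interface.** The main tool shows that $S$ spokes reproduce test functions on a surface up to frequency nearly $S$ (Proposition 1).

We borrow the batchwise "golfing" iteration from Gross (2011), sign certificates from Fishburn et al. (1990), and Bregman estimates with calibrations from Burger & Osher (2004) and Chambolle et al. (2017). Section 2 presents the tools and Section 3 the results. All proofs are in the appendix.

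## 2 METHODS

### 2.1 Object Model

Fix a small $\tau>0$ and constants $B_m\ge1$. The class $\mathcal P$ consists of functions $\rho:\Omega\to\mathbb C$ satisfying:

- (A1) *Separated interfaces.* There is a nonempty compact $C^2$ surface $\Gamma\subset\Omega$ without boundary, possibly disconnected. Its reach (tubular radius) and its distance from $\partial\Omega$ are at least $\tau$.
- (A2) *Smooth tissues.* For every $m\ge0$, $|\nabla^m\rho|\le B_m$ on $\Omega\setminus\Gamma$.
- (A3) *Contrast.* The jump $[\rho]$ across $\Gamma$ has modulus at least $\tau$.

For $\beta\ge2$, write $\rho\in\mathcal P_\beta$ if also $\Gamma=\{x\in\overline\Omega:\Phi(x)=0\}$, where $\Phi\in C_c^\beta(\mathbb R^3)$ and $\nabla\Phi\ne0$ on $\Gamma$. Jumps are taken in the direction $\nu=\nabla\Phi/|\nabla\Phi|$.

An assertion holds *with high probability* if its failure probability is $O(S^{-N})$, where $N$ may be prescribed arbitrarily. Constants may depend on $N$, on the object and on all other fixed parameters. They never depend on $S$ or on the reconstruction.

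### 2.2 Ridge Sums as Test Functions

An *admissible ridge sum* is a function $q(x)=S^{-1}\sum_j a_j(\theta_j\cdot x)$ whose profiles $a_j$ are 1-periodic trigonometric polynomials of degree at most $S$. Put $\|q\|_*^2=S^{-1}\sum_j\|a_j\|_{L^2(0,1)}^2$. By Cauchy–Schwarz,

$$\Big|\int_\Omega vq\Big|\le\|q\|_*\,\|\mathcal Av\|. \tag{2}$$

Fix $0<\epsilon<1/10$ and set $R=S^{1-\epsilon}$. In the volume, ridge sums resolve frequencies up to about $\sqrt S$, in agreement with classical ridge approximation (Maiorov, 1999).

**Lemma 1** (Volume approximation). *Let $F$ be supported in $\{|x|\le1/3\}$, with $\|F\|_{C^m}\le C_mK^m$ for all $m$, where $1\le K\le\sqrt R$. For each $N$, with high probability there is an admissible $q$ such that*

$$\|q-F\|_{C^1(\Omega)}\le S^{-N},\qquad \|q\|_*\le S^{\epsilon/2}K.$$

### 2.3 Approximation on an Interface

Let $\Gamma_R$ be the zero set in $\Omega$ of $\Phi$ mollified at scale $1/R$ (Appendix A). Call an $S$-dependent function *$Q$-smooth* if $\|F\|_{C^m}\le C_mS^CQ^m$ for all $m$, with $C$ independent of $m$.

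**Proposition 1** (Interface approximation). *Let $F$ be $R$-smooth on $\Omega$. For each $N$, with high probability there is an admissible $q$ such that*

$$|q-F|\le S^{-N}\ \text{ on }\Gamma_R,\qquad \|q\|_*\le S^{\epsilon/2}\|F\|_{H^1(\Gamma_R)},$$

$$\|q\|_{C^j(\Omega)}\le S^{\epsilon/2}\big(\|F\|_{C^j(\Omega)}+S^{-1/2}\|F\|_{H^{j+1}(\Gamma_R)}\big)+S^{-N},\qquad j=0,1.$$

In both statements $F$ is deterministic, and the constants depend on it only through its smoothness bounds.

The gain comes from a variance estimate. At frequency $r$, backprojection from one random direction has relative variance of order $r^2$ in the volume. A function on a surface extends into a layer of thickness $1/r$, which reduces this to order $r$, provided that the profiles do not concentrate when restricted to the surface. We prevent such concentration by building an extension that avoids all degenerate tangent planes.

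## 3 RESULTS

### 3.1 The Optimal Exponent

**Theorem 1** (Upper bound). *Let $\beta\ge2$, $\rho\in\mathcal P_\beta$ and $\epsilon>0$. With high probability, every $u\in\mathcal P$ satisfies*

$$\|u-\rho\|_{L^1}\le CS^\epsilon\big(S^{-\beta}+\|\mathcal A(u-\rho)\|^{1/2}\big). \tag{3}$$

*If $\rho$ is an indicator function, then (3) also holds for every measurable $u:\Omega\to[0,1]$.*

Fitting within $\mathcal P$ requires no knowledge of $\beta$. For indicator functions, box-constrained least squares attains the rate.

**Theorem 2** (Lower bound). *Let $\beta\ge2$ and $\epsilon,N>0$. There is a random indicator function $\rho\in\mathcal P_\beta$, with uniformly bounded $\|\Phi\|_{C^\beta}$, that has the following property. For each $S$, let any method read $\widehat\rho$*

- *on $S$ complete lines through the origin,*
- *on the whole ball $|k|\le S$, and*
- *at $S^2$ further frequencies.*

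*The lines and frequencies may be chosen adaptively and randomly. Then errors of modulus at most $S^{-N}$ can be added to the readings so that, almost surely, the output $u_S$ satisfies $\|u_S-\rho\|_{L^1}\ge S^{-\beta-\epsilon}$ for all large $S$. The same holds with a fixed finite set of smooth coils.*

For $N\ge2\beta+1$, Theorem 1 gives error $O(S^{-\beta+\epsilon})$ at this noise level. The exponents therefore match.

### 3.2 Continuous Total Variation

Let $s_c$ be finitely many known sensitivities, smooth and without a common zero on $\overline\Omega$. In this subsection and Appendix F, $\mathcal Au$ stacks the samples (1) of all $s_cu$. Given data with $\|y-\mathcal A\rho\|\le\delta$, define

$$\mathcal L(u)=S\|\mathcal Au-y\|+\mathrm{TV}(u),\qquad \mathrm{TV}(u)=|Du|(\Omega).$$

**Theorem 3** (TV recovery). *Let $\rho\in\mathcal P_\beta$ be piecewise constant, with $\beta>5/2$. Let $0<\epsilon<\min(1/10,\beta-5/2)$ and $R=S^{1-\epsilon}$. Fix $\psi\in C_c^\infty(\mathbb R^3)$ and put $\psi_R=R^3\psi(R\,\cdot)$. With high probability, whenever $u\in BV(\Omega;\mathbb C)$ satisfies $\mathcal L(u)\le\mathcal L(\rho)+\eta$ with $\eta\ge0$ and $\mathcal E:=\eta+S\delta\le1$,*

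$$\|u-\rho\|_{L^1}\le C\big(R^{1/2-\beta}+\sqrt{\mathcal E/R}+\mathcal E\big), \tag{4}$$

$$\|\psi_R*(u-\rho)\|_{L^\infty}\le CS^\epsilon\big(R^{5-2\beta}+R^3\mathcal E\big). \tag{5}$$

If $\mathcal E\le S^{-3}$, the right side of (5) tends to zero. The reconstruction is then uniformly accurate at resolution $1/R$, including at the interfaces.

**Gaussian representations.** Theorem 3 applies to the restriction to $\Omega$ of any Gaussian mixture that meets the objective bound, without separation or scale conditions on its primitives. Every $\eta>0$ is attainable by a finite mixture. Indeed, continue $\rho$ by its constant boundary value and mollify it, which does not increase TV. Then approximate the result in $C^1(\overline\Omega)$ by a Riemann sum for a Gaussian convolution.

## 4 DISCUSSION

**Scope.** The upper bounds concern a fixed object and random spokes. They are asymptotic and do not cover tissue junctions, so they do not certify a particular $128^3$ experiment. We do not claim that their dependence on noise is optimal.

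**Optimization.** Theorem 3 uses exact TV and an unsquared data norm, whereas Anonymous (2027) uses Monte Carlo TV and a Huber loss. It does not bound the number of primitives or prove that an optimizer converges. An analytical forward model on all of $\mathbb R^3$ also requires control of the signal outside $\Omega$. Whether TV minimizers attain the remaining half power of $S$ is left open.

**Summary.** On the class $\mathcal P_\beta$ with polynomially accurate data, $S$ random spokes attain an exponent that cannot be improved by adding the fully sampled ball of radius $S$.

# APPENDIX

## A Notation and Conventions

Throughout, $S$ is large. The symbol $\lesssim$ hides constants, and $\lessapprox$ also hides powers of $\log S$. *Negligible* means $O(S^{-N})$ for every $N$. For fixed $c>0$, a $Q$-smooth function that is periodic or has bounded support has a negligible part at frequencies above $S^cQ$.

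**Smoothed interfaces.** Fix a smooth $\phi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,N_0$, where $N_0=\lceil2\beta/\epsilon\rceil$. Put $\phi_r=r^3\phi(r\,\cdot)$ and $\Phi_r=\phi_r*\Phi$. Then $\Phi_r\to\Phi$ in $C^2$, and

$$\|\Phi_r-\Phi\|_{C^j}\lesssim r^{j-\beta}\quad(j\le2),\qquad \|\Phi_r\|_{C^j}\lesssim1+r^{j-\beta}\quad(j\ge0). \tag{6}$$

Thus $\Gamma_R=\{\Phi_R=0\}\cap\Omega$ converges to $\Gamma$ in $C^2$, at Hausdorff distance $O(R^{-\beta})$. Its local graph functions satisfy $\|\gamma\|_{C^m}\lesssim R^{m-1}$ for $m\ge1$. Hence restriction to a chart preserves $Q$-smoothness when $Q\ge R$. Norms on $\Gamma_R$ are taken in a finite atlas of such charts.

**Ridge profiles.** For a Schwartz function $G$, define

$$T_\theta G(s)=2\pi\int_{\mathbb R}t^2\,\widehat G(t\theta)e^{2\pi its}\,dt.$$

Polar coordinates and Plancherel's theorem give

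$$G(x)=\mathbb E_\theta\,T_\theta G(\theta\cdot x),\qquad \mathbb E_\theta\|T_\theta G\|_{H^m(\mathbb R)}^2\lesssim\|G\|_{H^{m+1}(\mathbb R^3)}^2. \tag{7}$$

The profile $T_\theta G$ is a constant multiple of the second derivative of the Radon transform of $G$. If $G$ is supported in $\{|x|\le1/3\}$, its profiles are therefore supported in $[-1/3,1/3]$.

**Batches.** A *batch* is a fixed positive fraction of the spokes. The *batch average* of $G$ is the mean of $T_{\theta_j}G(\theta_j\cdot x)$ over the batch. Our constructions use boundedly many disjoint batches and give mean-square estimates. Markov's inequality turns these into the stated bounds with failure probability $O(S^{-\epsilon/2})$. Repeating a construction on $\lceil2N/\epsilon\rceil$ disjoint groups of spokes makes the probability that all attempts fail $O(S^{-N})$.

## B Proof of Lemma 1

Choose a smooth cutoff $\zeta_0$ equal to one on $\Omega$ and supported in $\{|x|\le1/3\}$. Set $F_0=F$. For $i=1,\dots,J$, let $q_i$ be the average of $F_{i-1}$ over a fresh batch, and put $F_i=\zeta_0(F_{i-1}-q_i)$. On $\Omega$ we have $F-\sum_iq_i=F_J$.

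Conditioning on earlier batches and using (7),

$$\mathbb E\|F_i\|_{H^m}^2\lesssim S^{-1}\mathbb E\|F_{i-1}\|_{H^{m+1}}^2\lesssim S^{-i}K^{2m+2i}\le K^{2m}S^{-i\epsilon}.$$

Take $m=3$ and $J$ large. By Sobolev embedding, $F_J$ is smaller in mean square in $C^1$ than any prescribed power of $S$.

The profiles are supported in $[-1/3,1/3]$ and have root-mean-square $H^m$ norms $O(K^{m+1})$. Periodize them and truncate at degree $S$. Since $K\le\sqrt S$, the change in $C^1(\Omega)$ is negligible in mean square. The resulting $q$ satisfies $\mathbb E\|q\|_*^2\lesssim K^2$. □

## C Proof of Proposition 1

### C.1 Morse planes

Call a plane *Morse* if the Gauss curvature of $\Gamma$ is nonzero wherever the plane is tangent to $\Gamma$. The other planes form a continuous image of a compact set, so the Morse planes form an open set.

**Lemma 2.** *(a) Almost every plane containing any given line is Morse. (b) For planes $\{\theta\cdot x=s\}$ in a compact set of Morse planes, uniformly for large $R$ and $0<w<1/2$,*

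$$\operatorname{area}\{x\in\Gamma_R:|\theta\cdot x-s|\le w\}\lesssim w\log(1/w).$$

*Proof.* (a) Let the line $\ell$ have direction $e$. Map each point of $\Gamma\setminus\ell$ to the plane through that point and $\ell$. This is a $C^2$ map from a surface to a circle, and its critical points are the tangencies. By Sard's theorem, almost no plane has a tangency outside $\ell$.

Tangencies on $\ell$ occur in $Z=\{x\in\ell\cap\Gamma:\nu(x)\cdot e=0\}$, which has countably many isolated points. At any other point of $Z$, differentiation gives $\partial_e\nu\cdot e=0$. If the Gauss curvature vanishes there, the shape operator is a symmetric $2\times2$ matrix with a zero diagonal entry and zero determinant. Hence $\partial_e\nu=0$. The $C^1$ map $\nu|_\ell$ sends the zeros of its derivative to a set of length zero, which proves (a).

(b) Let $H$ be the function $\theta\cdot x$ in a chart. By compactness and $C^2$ convergence, we may work on finitely many coordinate squares. On each, either $|\partial_1H|\gtrsim1$, or $\nabla^2H$ is close to $\operatorname{diag}(\pm1,\pm1)$. The first case gives area $O(w)$.

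In the second case $\nabla H$ is bi-Lipschitz, so $\{|\nabla H|\le\sqrt w\}$ has area $O(w)$. For dyadic $\lambda\gtrsim\sqrt w$, the set $\{\lambda\le|\nabla H|<2\lambda\}$ has diameter $O(\lambda)$. At each of its points $|\partial_iH|\ge\lambda/2$ for some $i$. Along lines parallel to axis $i$, the function $\partial_iH$ is monotone. The conditions $|\partial_iH|\ge\lambda/2$ and $|H-s|\le w$ thus hold on a length $O(w/\lambda)$. Each $\lambda$ contributes area $O(w)$, and there are $O(\log(1/w))$ values of $\lambda$. □

### C.2 An extension adapted to Morse planes

**Lemma 3.** *Let $r_0=S^{\epsilon/8}$ and $R\le Q\le S$. There is a linear map from smooth functions $g$ on $\Gamma_R$ to Schwartz functions $G$ such that, with $a_\theta=T_\theta G$:*

1. *$\|G-g\|_{L^2(\Gamma_R)}\lesssim r_0^{-1}\|g\|_{L^2}$ up to a negligible term, if $g$ is $S^{-c}Q$-smooth for a fixed $c>0$.*
2. *$\|G\|_{C^j(\Omega)}\lessapprox\|g\|_{C^j}$ and $\|G\|_{H^j(\Gamma_R)}\lessapprox\|g\|_{H^j}$ for $j\le2$.*
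3. *$\mathbb E\|a_\theta(\theta\cdot x)\|_{H^j(\Gamma_R)}^2\lessapprox Q\|g\|_{H^j}^2$ for $j\le2$.*
4. *$\mathbb E\|a_\theta\|_{C^j}^2\lessapprox r_0^2\|g\|_{H^{j+1}}^2$ for $j\le1$.*
5. *$\|a_\theta\|_{C^m}\le C_mQ^{m+2}\|g\|_\infty$ for all $\theta$ and $m$.*

*Proof.* **Charts.** At a point of $\Gamma$, choose orthonormal coordinates $x=(x',x_3)$ centered there, with horizontal tangent plane. For fixed $\xi\in\mathbb R^2\setminus\{0\}$, the planes through this point with normals $(\xi,t)$ are all but one of the planes containing a certain line. By Lemma 2(a), one of them is Morse.

Openness and a partition of unity in $\xi$ now give $b\in C_c^\infty((\mathbb R^2\setminus\{0\})\times\mathbb R)$, supported on normals of Morse planes through the point, such that

$$\int b(\xi,t)\,dt=1\qquad(1/2\le|\xi|\le2). \tag{8}$$

Let $\kappa$ be the inverse Fourier transform of $b$.

In a small cylinder $V$ around the point, $\Gamma_R$ is a graph $Y(y)=(y,\gamma(y))$ over a disk. Shrink $V$ so that, for all large $R$, the planes through $Y(y)$ with normals

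$$(\xi-t\nabla\gamma(y),\,t),\qquad(\xi,t)\in\operatorname{supp}b, \tag{9}$$

lie in a fixed compact set $\mathcal K$ of Morse planes. Let $\mathcal K'$ be a compact neighborhood of $\mathcal K$ consisting of Morse planes.

Cover $\Gamma$ by finitely many such cylinders, and take a subordinate smooth partition of unity near $\Gamma$. For each member $\zeta$, choose $\tilde\zeta\in C_c^\infty(V)$ equal to one on its support.

**Construction.** In each chart, apply a smooth dyadic frequency decomposition on $\mathbb R^2$ to $f=(\zeta g)\circ Y$:

$$f=f_{\rm low}+\sum_{r_0<r\le Q}f_r+f_{\rm high}.$$

The spectra lie in $|\xi|\le2r_0$, in $r/2\le|\xi|\le2r$, and in $|\xi|\ge Q/2$, respectively. Put $L_yw=(w',w_3-\nabla\gamma(y)\cdot w')$ and

$$G_{\rm low}(x)=\tilde\zeta(x)f_{\rm low}(x'),\qquad G_r(x)=r^2\int\tilde\zeta(Y(y))f_r(y)\,\kappa\big(rL_y(x-Y(y))\big)\,dy.$$

Let $G$ be the sum of these functions over all scales and charts.

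The kernel of $G_r$ is $O(r^2(1+r|x-Y(y)|)^{-N})$ for every $N$, and each $x$-derivative costs a factor $r$. Schur's test gives

$$\|\nabla^jG_r\|_\infty\lesssim r^j\|f_r\|_\infty,\quad \|\nabla^jG_r\|_{L^2(\Gamma_R)}\lesssim r^j\|f_r\|_2,\quad \|G_r\|_{L^2(\mathbb R^3)}\lesssim r^{-1/2}\|f_r\|_2. \tag{10}$$

Since $r^j\|f_r\|_p\lesssim\|f\|_{W^{j,p}}$, item 2 follows by summation.

**Trace.** At $x=Y(x')$, the last argument of $\kappa$ is $O(r|x'-y|^2)$. Replace it by zero, and replace $\tilde\zeta(Y(y))$ by $\tilde\zeta(Y(x'))$. By Schur's test, the $L^2$ error is $O(r^{-1}\|f_r\|_2)$. By (8), the resulting function is exactly $\tilde\zeta f_r$. On $\Gamma_R\setminus V$, the kernel decays faster than every power of $r$. Sum these estimates, using $\tilde\zeta\zeta=\zeta$ and the negligibility of $f_{\rm high}$, to obtain item 1.

**Profiles.** Let $a=T_\theta G_r$. Both $G_r$ and $a$ have bandwidth $O(r)$. Thus (7), (10) and Bernstein's inequality give

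$$\mathbb E\|a\|_2^2\lesssim r\|f_r\|_2^2,\qquad \mathbb E\|a\|_{C^j}^2\lesssim r^{2j+2}\|f_r\|_2^2. \tag{11}$$

Translation and scaling give

$$a(s)=r^2\int\tilde\zeta(Y(y))f_r(y)\,T_\theta(\kappa\circ L_y)\big(r(s-\theta\cdot Y(y))\big)\,dy. \tag{12}$$

The functions $T_\theta(\kappa\circ L_y)$ are uniformly Schwartz. The spectrum of $\kappa\circ L_y$ consists of the vectors (9), so the integrand vanishes unless the plane through $Y(y)$ normal to $\theta$ lies in $\mathcal K$. If $\{\theta\cdot x=s\}\notin\mathcal K'$, every contributing $y$ therefore has $|s-\theta\cdot Y(y)|\gtrsim1$. At such $s$, the function $a$ and its derivatives are negligible multiples of $\|f_r\|_2$.

Partition the range of $\theta\cdot x$ into intervals $I$ of length $1/r$. Apply Lemma 2(b) to those containing a level whose plane lies in $\mathcal K'$. Since

$$\sum_I\sup_I|a|^2\lesssim r\|a\|_2^2+r^{-1}\|a'\|_2^2\lesssim r\|a\|_2^2,$$

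and likewise for derivatives of $a$, we obtain from (11)

$$\mathbb E\|a(\theta\cdot x)\|_{H^j(\Gamma_R)}^2\lesssim r^{2j+1}(\log r)\|f_r\|_2^2\qquad(j\le2). \tag{13}$$

For the terms $G_r$, items 3, 4 and 5 follow from (13), (11) and (12), respectively.

For the remaining term, (7) and Sobolev embedding give $\mathbb E\|T_\theta G_{\rm low}\|_{C^j}^2\lesssim\|G_{\rm low}\|_{H^{j+2}}^2$. This is bounded by constant multiples of both $r_0^4\|f\|_{H^j}^2$ and $r_0^2\|f\|_{H^{j+1}}^2$. Also $\|T_\theta G_{\rm low}\|_{C^m}\lesssim r_0^{m+2}\|f\|_\infty$. As $r_0^4\le Q$, the proof is complete. □

### C.3 Iteration

Fix a large integer $J$, and put $Q_i=RS^{i\epsilon/(2J)}$ for $0\le i\le J$. Start from $g_0=F|_{\Gamma_R}$. Let $G_i$ be the extension of $g_{i-1}$ from Lemma 3 with $Q=Q_i$. Let $q_i$ be its average over a fresh batch, and set $g_i=g_{i-1}-q_i|_{\Gamma_R}$.

By item 5 and induction, $q_i$ and $g_i$ are $Q_i$-smooth for every outcome. Items 1 and 3 then give

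$$\mathbb E\|g_i\|_2^2\lessapprox(r_0^{-2}+Q_i/S)\,\mathbb E\|g_{i-1}\|_2^2+\text{negligible}.$$

The factor in parentheses is $O(S^{-\epsilon/4})$. Bernstein's inequality in the charts gives $\|g_J\|_\infty\lesssim S\|g_J\|_2$, up to a negligible term. For large $J$, the sum $\sum_iq_i$ therefore has the required accuracy on $\Gamma_R$ in mean square. Items 2 and 3 also give

$$\mathbb E\|g_i\|_{H^j}^2\lessapprox\|g_0\|_{H^j}^2\qquad(j\le2).$$

We next use Nemirovski's inequality (Dümbgen et al., 2010): independent centered vectors $X_l\in\mathbb C^M$ satisfy

$$\mathbb E\Big\|\sum_lX_l\Big\|_\infty^2\le C\log(2M)\sum_l\mathbb E\|X_l\|_\infty^2.$$

Apply it to $q_i-G_i$ and its gradient on a net of polynomial size in $\Omega$. Item 5 makes the discretization error smaller than any prescribed power $S^{-N'}$. Items 2 and 4 yield, for $j\le1$,

$$\mathbb E\|q_i\|_{C^j(\Omega)}^2\lessapprox\mathbb E\|g_{i-1}\|_{C^j}^2+S^{-1}r_0^2\|g_0\|_{H^{j+1}}^2+S^{-N'}.$$

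Since $g_i=g_{i-1}-q_i$, induction replaces $g_{i-1}$ by $g_0$ on the right.

Finally, multiply each profile by a fixed cutoff equal to one on $[-1/4,1/4]$ and supported in $[-1/3,1/3]$. Periodize it and truncate at degree $S$. Because $Q_J=S^{1-\epsilon/2}$, this changes $\sum_iq_i$ negligibly in $C^1(\Omega)$. Item 4 gives $\mathbb E\|q\|_*^2\lessapprox r_0^2\|g_0\|_{H^1}^2$. The batch argument of Appendix A completes the proof. □

## D Proof of Theorem 1

It suffices to take $\epsilon$ small and prove (3) with $S^{3\epsilon}$ in place of $S^\epsilon$. Put

$$v=u-\rho,\quad \Delta=\|\mathcal Av\|,\quad K=S^\epsilon,\quad \mu=S^{5\epsilon}\Delta+S^{-2\beta},\quad d=\operatorname{dist}(\cdot,\Gamma).$$

Since $v$ is bounded, we may assume $\Delta\le S^{-6\epsilon}$. Then $\mu=o(1)$. All estimates below are uniform in $u$.

**Localizing the error.** Suppose $u\in\mathcal P$ has interface $\Gamma'$. Apply Lemma 1 to $\phi(K(x-\cdot))$ for all $x$ in a sufficiently fine net of polynomial size in $\Omega$. By (2), $|\phi_K*v|\lesssim\mu$ on $\Omega$. The vanishing moments of $\phi$ and (A2) then give

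$$|v(x)|\lesssim\mu\quad\text{whenever }\operatorname{dist}(x,\Gamma\cup\Gamma'\cup\partial\Omega)>1/K. \tag{14}$$

If some $x\in\Gamma$ were farther than $3/K$ from $\Gamma'$, the values $v(x\pm2\nu/K)$ would differ by at least $\tau-O(1/K)$. This contradicts (14). The same argument applies to $\Gamma'$, so the Hausdorff distance between the interfaces is at most $3/K$.

Both surfaces have reach at least $\tau$. Their tangent planes at points $O(1/K)$ apart therefore differ by $O(K^{-1/2})$, and each surface is a single graph in balls of a small fixed radius. Consequently, $\Gamma'$ is a normal graph $\{x+h(x)\nu(x):x\in\Gamma\}$ with $|h|\lesssim1/K$. Let $\Lambda$ be the layer between the two surfaces.

On each normal line, on either side of $\Lambda$, the function $v$ has a bounded derivative of order $N_0$. By (14), it is $O(\mu)$ on an interval of length $1/K$ at distance $O(1/K)$ from $\Lambda$. Polynomial extrapolation bounds it by $O(\mu+K^{-N_0})=O(\mu)$ up to the layer. The same argument applies along radii near $\partial\Omega$. Hence

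$$v=v_1+O(\mu),\qquad v_1=v\mathbf 1_\Lambda.$$

Inside the layer, $v(x+t\nu)=-\operatorname{sgn}(t)[\rho](x)+o(1)$. Choose a fixed $\omega\in C_c^\infty(\Omega)$ with $\operatorname{Re}(\omega[\rho])\ge1/2$ on $\Gamma$. Then

$$-\operatorname{Re}(v_1\omega\Phi)\gtrsim|v_1|\,d. \tag{15}$$

In the indicator case with $0\le u\le1$, choose the sign of $\Phi$ so that it is positive where $\rho=1$. Then (15) holds directly with $v_1=v$ and $\omega=\zeta_0$, the cutoff of Appendix B.

**The certificate.** Apply Lemma 1 to $\omega\Phi_K$ and Proposition 1 to $\omega(\Phi_R-\Phi_K)$. By (6), the latter function has $C^1$ norm $O(1/K)$ and bounded $C^2$ norm. The sum $q$ of the two approximations satisfies

$$\|q-\omega\Phi\|_{C^1(\Omega)}=o(1),\qquad |q|\le2S^{-\beta}\ \text{ on }\Gamma_R,\qquad \|q\|_*\lesssim S^{2\epsilon}.$$

As $\Gamma$ lies within $O(R^{-\beta})$ of $\Gamma_R$, it follows that $|q-\omega\Phi|\le CR^{-\beta}+o(1)\,d$. Combining this with (2) and (15),

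$$\int|v_1|\,d\lesssim R^{-\beta}\|v_1\|_1+\mu.$$

The function $v_1$ is bounded and $|\{d\le t\}\cap\Omega|\lesssim t$, so the left side is at least $c\|v_1\|_1^2$. Therefore $\|v\|_1\lesssim R^{-\beta}+\sqrt\mu$. Since $R^{-\beta}=S^{-\beta+\beta\epsilon}$, running the argument with $\epsilon/\beta$ in place of $\epsilon$ gives the required bound. □

## E Proof of Theorem 2

**The random object.** Take a smooth body compactly contained in $\Omega$ whose upper boundary includes the graph of $\gamma_0(x')=-|x'|^2$ over a small disk. Well inside the disk, choose disjoint squares of side comparable to $i^{-2}$, for all large integers $i$. Pack square $i$ with $M\asymp n^2i^{-4}$ cells of side $1/n$, where $n=2^i$.

Fix a nonzero, nonnegative $h_0\in C_c^\infty((0,1)^2)$. Independently for each cell, with probability $1/2$, raise the graph by $a\,h_0(n(x'-p))$. Here $p$ is the corner of the cell and $a=n^{-\beta}/i$. The bumps have disjoint supports, and their $C^\beta$ norms tend to zero. The resulting interfaces thus have uniformly bounded $C^\beta$ norms and reach bounded below.

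Given $S$, choose the level with $n\asymp S^{1+\epsilon}$, and condition on all other levels and on the method's random seed. We show that the contribution of this level to all readings can be encoded to accuracy $S^{-N}$ in $o(M)$ bits.

**One complete spoke.** Write $\theta=(\theta',\theta_3)$ and $H(x')=\theta'\cdot x'+\theta_3\gamma_0(x')$. Fix a large constant $C_0$. If a cell has $|\nabla H(p)|\le C_0/n$, then $|\theta_3|\ge1/2$. There are therefore only $O(1)$ such cells, and we record their bits exactly.

Group the remaining cells by the dyadic value $\lambda$ with $\lambda\le|\nabla H(p)|<2\lambda$. Parameterize a solid bump by

$$x'=p+w/n,\qquad x_3=\gamma_0(x')+s\,a\,h_0(w),\qquad (w,s)\in[0,1]^3.$$

Its volume element is $an^{-2}h_0(w)\,dw\,ds$, and $\theta\cdot x=H(p)+(\lambda/n)\Psi_s(w)$. Because $a\le n^{-2}$ and $\lambda\ge C_0/(2n)$, the function $\Psi_s$ has uniformly bounded derivatives and $|\nabla\Psi_s|\ge1/2$. The projection of the bump onto $\theta$ therefore has a density with $C^m$ norm $O((n/\lambda)^{m+1})$.

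The set $\{|\nabla H|\le2\lambda\}$ is convex. Hence all densities in the group are supported in one interval of length $O(\lambda)$. Divide it into $\lceil nS^{\epsilon/2}\rceil$ equal pieces. On each piece, a Taylor polynomial of sufficiently large fixed degree approximates the sum of the densities to any prescribed power of $S$. Rounding its coefficients costs $O(\log S)$ bits.

There are $O(\log S)$ groups, and an $L^1$ error in the density bounds the Fourier error on the entire line. One spoke thus requires $O(nS^{\epsilon/2}\log^2S)$ bits.

**The other readings.** Cover the bumps by $O(S^{2+\epsilon})$ disjoint cubes of side $S^{-1-\epsilon/2}$. For $|k|\le S$, Taylor expansion of the exponential reduces the Fourier integral, to the required accuracy, to boundedly many moments per cube. The ball therefore requires $O(S^{2+\epsilon}\log S)$ bits. Each further frequency requires $O(\log S)$ bits. Smooth coil factors change only the constants in these estimates.

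**Counting.** Answer each query using the encoded approximation. Even for an adaptive method, the number of possible transcripts is at most

$$\exp\big(O(S^{2+3\epsilon/2}\log^2S)\big)=\exp(o(M)).$$

Let $V_0\asymp an^{-2}$ be the volume of one bump. Two objects within $L^1$ distance $MV_0/8$ of the same output differ in at most $M/4$ cells. By Hoeffding's inequality, one output is this close to at most a fraction $e^{-M/8}$ of the objects.

The probability of an error below $MV_0/8$ is thus at most $e^{-M/8+o(M)}$, which is summable in $S$. Since $MV_0\asymp S^{-\beta(1+\epsilon)}\log^{-5}S$, the Borel–Cantelli lemma proves the theorem after renaming $\epsilon$. □

## F Proof of Theorem 3

**Coils.** To approximate a function $F$, apply Lemma 1 or Proposition 1 to each $\overline{s_c}F/\sum_{c'}|s_{c'}|^2$, and form $q=\sum_cs_cq_c$. With $\|q\|_*^2=\sum_c\|q_c\|_*^2$, inequality (2) and the approximation bounds persist up to constants.

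Put $K=\sqrt R$, $v=u-\rho$, $\Delta=\|\mathcal Av\|$ and $d_R=\operatorname{dist}(\cdot,\Gamma_R)$. Take $N\ge2\beta$. The objective bound implies

$$\mathrm{TV}(u)-\mathrm{TV}(\rho)+S\Delta\le2\mathcal E. \tag{16}$$

### F.1 A thin calibration

Let $\chi(t)=\exp(-t^2/(1-t^2))$ for $|t|<1$, and $\chi(t)=0$ otherwise. Near each component of $\Gamma$, let $\omega$ be the constant $\overline{[\rho]}/|[\rho]|$. For $r\in\{K,R\}$, define on $\Omega$

$$z_r=\omega\,\chi(K\Phi_r)\frac{\nabla\Phi_r}{|\nabla\Phi_r|},\qquad p_r=\operatorname{div}z_r.$$

These functions are smooth and supported near $\Gamma$. Since $1-\chi(t)\asymp\min(1,t^2)$, integration by parts gives

$$\mathcal B(u):=\mathrm{TV}(u)+\operatorname{Re}\int up_R\ \gtrsim\int\min(1,Rd_R^2)\,d|Du|. \tag{17}$$

On $\Gamma$, we have $|\Phi_R|\lesssim R^{-\beta}$, and $\nabla\Phi_R/|\nabla\Phi_R|$ differs from $\nu$ by $O(R^{1-\beta})$. Both errors enter $\mathcal B(\rho)$ quadratically, so

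$$\mathcal B(\rho)\lesssim K^2R^{-2\beta}+R^{2-2\beta}\lesssim R^{2-2\beta}. \tag{18}$$

Let $\alpha=\min(\beta,3)$ and $F=p_R-p_K$. We claim that

$$\|F\|_\infty\lesssim K^{2-\alpha},\qquad \|F\|_{C^1}\lesssim R^{3-\alpha},\qquad \|F\|_{C^2}\lesssim R^{4-\alpha}. \tag{19}$$

Indeed, $z_r$ is a smooth function of $(K\Phi_r,\nabla\Phi_r)$. By (6), changing $r$ from $K$ to $R$ changes these arguments by $O(K^{1-\alpha})$, and changes $\nabla^2\Phi_r$ by $O(K^{2-\alpha})$. This gives the first bound. After one more differentiation, the terms containing a factor $K$ or $K^2$ have differences $O(K^{3-\alpha})$, and the others are individually $O(R^{3-\alpha})$. After a further differentiation, the terms containing $K^3$ have differences $O(K^{4-\alpha})$. The others are individually $O(K^2+KR^{3-\alpha}+R^{4-\alpha})$, which proves (19).

Apply Lemma 1 to $p_K/K$ and multiply the result by $K$. Add the approximation of $F$ from Proposition 1, and call the sum $q$. Because $\epsilon<\alpha-5/2$, the bounds (19) give $\|q-p_R\|_\infty=o(1)$ and $\|\nabla(q-p_R)\|_\infty=o(R)$ on $\Omega$. Together with the accuracy on $\Gamma_R$, this yields

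$$|q-p_R|\le S^{-N}+o(1)\min(1,Rd_R),\qquad \|q\|_*\lesssim S^{\epsilon/2}R=o(S). \tag{20}$$

### F.2 Controlling the image error

Set $Z=\mathcal B(u)+S\Delta$. By (16), both $\mathrm{TV}(u)$ and $Z$ are bounded.

Fix a small $a>0$ and let $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\Gamma)>a\}$. This set has finitely many components, each a $C^2$ domain on which $\rho$ is constant. By (17), $|Du|(\Omega')\lesssim Z$. In each component, fix a smooth bump of integral one and approximate it by Lemma 1 with $K=1$. Inequality (2) controls the corresponding average of $v$. The BV Poincaré inequality then gives

$$\|v\|_{L^1(\Omega')}\lesssim Z+S^{-N}\|v\|_1. \tag{21}$$

Let $\rho_R$ have the same tissue values as $\rho$ and interface $\Gamma_R$. For a weight $0\le w\le1$ with primitive $W(t)=\int_0^tw$,

$$\int_\Omega|u-\rho_R|\,w(d_R)\lesssim\int W(d_R)\,d|Du|+\|v\|_{L^1(\Omega')}. \tag{22}$$

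To see this, follow a normal segment from $\Gamma_R$ on either side. For $0<t<2a<t'<3a$, bound $|u-\rho_R|$ at distance $t$ by its value at $t'$ plus the variation of $u$ on $(t,3a)$. Average over $t'$, integrate against $w(t)\,dt$, and integrate over $\Gamma_R$. The Jacobians are uniformly bounded above and below, and all points with $d_R\ge2a$ lie in $\Omega'$. This proves (22) for functions smooth on each side of $\Gamma_R$, and hence for BV functions by approximation.

Take $w=1$. By (17) and Cauchy–Schwarz, $\int d_R\,d|Du|\lesssim\sqrt{Z/R}+Z$. Since $\|\rho-\rho_R\|_1\lesssim R^{-\beta}$, equations (21) and (22) give

$$\|v\|_1\lesssim R^{-\beta}+\sqrt{Z/R}+Z\lesssim1. \tag{23}$$

Next take $w(t)=\min(1,Rt)$. Then $W(d_R)\lesssim\min(1,Rd_R^2)$, so

$$\int|v|\min(1,Rd_R)\lesssim Z+R^{1-2\beta}. \tag{24}$$

### F.3 Conclusion

By definition,

$$\mathcal B(u)=\mathcal B(\rho)+\mathrm{TV}(u)-\mathrm{TV}(\rho)+\operatorname{Re}\int vp_R.$$

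Replace $p_R$ by $q$ in the last term, and use (2), (16), (18), (20) and (24). This gives

$$Z\le C(R^{2-2\beta}+\mathcal E)+o(1)Z.$$

Hence $Z\lesssim R^{2-2\beta}+\mathcal E$, and (23) proves (4).

For (5), apply Proposition 1 to $F_x=\psi(R(x-\cdot))$. Both $\|F_x\|_{C^j}$ and $\|F_x\|_{H^{j+1}(\Gamma_R)}$ are $O(R^j)$ for $j\le1$. The approximation $q_x$ therefore satisfies

$$|q_x-F_x|\lesssim S^{-N}+S^{\epsilon/2}\min(1,Rd_R),\qquad \|q_x\|_*\lesssim S^{\epsilon/2}.$$

By (2) and (24), $|\int vF_x|\lesssim S^{\epsilon/2}(R^{2-2\beta}+\mathcal E)$. A union bound makes this hold on a net of polynomial size in a neighborhood of $\overline\Omega$. The integral is $O(R)$-Lipschitz in $x$ by (23) and vanishes outside that neighborhood, so the bound extends to every $x$. Multiplying by $R^3$ proves (5). □
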